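# A Short Proof of the Error Rates of Shift-Adjusted Neyman–Pearson Classifiers

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Error Rates under Data Shift
2. Earlier Plug-in Analyses
3. Preliminaries
4. Assumptions and Notation
5. Bounds on the True/False Positive Rate
6. Uniform Error of the Kernel Estimators
7. Analysis of the Remaining Estimators
8. Non-randomized Rules

## 1 Error Rates under Data Shift

**Example 1.1.** Let the risk in a target population be $\varphi(\Delta_0+X)$, with $X$ scalar and $\varphi$ monotone. Suppose a trial shift $\Delta$ reproduces the prevalence to within $0.01$. The difference $\varphi(\Delta+x)-\varphi(\Delta_0+x)$ never changes sign, so its mean absolute value is also at most $0.01$, however far $\Delta$ is from $\Delta_0$. Similarly, if the risk takes no values in $(0.3,0.4)$, every cutoff in that interval gives the same rule. A classifier can thus be accurate even when its shift and its cutoff are not.

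This note proves the main theorem (Theorem 3.1) of Qiu, Zhao and Zheng (2026), henceforth QZZ, without bounding the error of either parameter. The proof needs fewer assumptions and gives a rate at least as fast. The procedure and the theorem are taken in the form analysed in Sections S4–S7 of their Supplement. Their main text was not available to me.

The source and target populations have covariate densities $f_{\rm sr},f_{\rm tg}$ on $\mathbb R^d$. Their risks $\mathbb P(Y=1\mid X=x)$ are, respectively,
$$\tau(x)=\varphi(\theta_0^Tx),\qquad \eta(x)=\varphi(\Delta_0+\theta_0^Tx).$$
The target prevalence $\pi=\mathbb E_{\rm tg}\eta$ is known, as is a compact interval $I\ni\Delta_0$. A rule $R:\mathbb R^d\to[0,1]$ has
$$\mathrm{TPR}(R)=\frac{\mathbb E_{\rm tg}[R\eta]}{\pi},\qquad \mathrm{FPR}(R)=\frac{\mathbb E_{\rm tg}[R(1-\eta)]}{1-\pi}.$$
Here $\mathbb E_{\rm tg}$ and $\mathbb E_{\rm sr}$ integrate over a new observation, with all estimates held fixed. Given $\alpha\in(0,1)$, the optimal rule is $R^*=\mathbb 1_{\{\eta>c^*\}}+\gamma^*\mathbb 1_{\{\eta=c^*\}}$, with $c^*,\gamma^*$ chosen so that $\mathrm{FPR}(R^*)=\alpha$. Write $\mathrm{TPR}^*=\mathrm{TPR}(R^*)$.

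The SACSIM procedure of QZZ starts from an estimate $\hat\theta$ and the fitted index $V=\hat\theta^TX$. Let $K_h(u)=K(u/h)/h$. From source pairs $(V_i,Y_i)$, $i\le n_1$, and unlabeled target indices $V'_j$, $j\le n_0$, form
$$\hat f_h(v)=\frac1{n_1}\sum_iK_h(v-V_i),\quad \hat m_h(v)=\frac1{n_1}\sum_iY_iK_h(v-V_i),\quad \hat g_h(v)=\frac1{n_0}\sum_jK_h(v-V'_j).$$
The link and the density ratio are estimated by
$$\hat\varphi=\hat m_{h_\varphi}/\hat f_{h_\varphi},\qquad \hat w=\hat g_{h_\psi}/\hat f_{h_\psi}.$$
Equivalently, $\hat w=(n_1/n_0)(1-\hat\psi)/\hat\psi$, where $\hat\psi$ is the Nadaraya–Watson estimate of the probability of source membership. A ratio with zero denominator is set to zero.

The shift $\hat\Delta$ is any root in $I$ of
$$\hat\Psi(\Delta)=\frac1{n_1}\sum_i\hat\varphi(\Delta+V_i)\,\hat w(V_i)-\pi,$$
or more generally any minimizer of $|\hat\Psi|$ over $I$. If there is no minimizer, take any point of $I$. The fitted target risk and the weight of a negative source observation are
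$$\hat\eta(x)=\hat\varphi(\hat\Delta+\hat\theta^Tx),\qquad \hat q(v)=\hat w(v)\,\frac{1-\hat\varphi(\hat\Delta+v)}{1-\hat\varphi(v)}.$$

Finally, let $R_{c,\gamma}=\mathbb 1_{\{\hat\eta>c\}}+\gamma\mathbb 1_{\{\hat\eta=c\}}$ for $c,\gamma\in[0,1]$. The classifier $\hat R=R_{\hat c,\hat\gamma}$ has weighted false positive rate $\alpha$ on a held-out sample $\mathcal D_c$ of $n_c$ source negatives:
$$\sum_{X\in\mathcal D_c}\hat q(V)\,\{\hat R(X)-\alpha\}=0. \tag{1.1}$$
A weighted quantile of $\hat\eta$ always provides a solution.

**Theorem 1.1.** *Assume (C1)–(C4) and [D] of Section 4, and put*
$$r_n=h_\varphi^2+h_\psi^2+\frac1{\sqrt n\,h_\varphi}+\frac1{\sqrt n\,h_\psi}.$$
*There is a constant $C$, free of $n$ and the bandwidths, such that*
$$\mathbb E\Big[\,|\mathrm{FPR}(\hat R)-\alpha|+|\mathrm{TPR}(\hat R)-\mathrm{TPR}^*|\ \Big|\ \hat\theta\,\Big]\le C\big(r_n+\|\hat\theta-\theta_0\|\big).$$
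*In particular, both errors are $O_p(r_n)$ whenever $\|\hat\theta-\theta_0\|=O_p(r_n)$.*

QZZ use a $\sqrt n$-consistent $\hat\theta$ and obtain
$$|\mathrm{FPR}(\hat R)-\alpha|=O_p(b_n),\qquad |\mathrm{TPR}(\hat R)-\mathrm{TPR}^*|=O_p\Big(b_n^{\min\{1,(1+\bar\gamma)/\underline\gamma\}}\Big). \tag{1.2}$$
Here $b_n=r_n+\sqrt{\log n/(nh_\psi)}\to0$, and $\bar\gamma,\underline\gamma$ are the exponents in their margin and detection conditions. Since $n^{-1/3}\le r_n\le b_n$, Theorem 1.1 implies (1.2). It improves the second rate when $\underline\gamma>1+\bar\gamma$. Section 8 shows that the randomization in $\hat R$ can also be omitted.

## 2 Earlier Plug-in Analyses

Tong (2013) analysed plug-in Neyman–Pearson rules in two stages. A detection condition locates the estimated cutoff, and a margin condition then controls the region where the estimated and optimal rules disagree. Zhao et al. (2016) refined this scheme, and Scott (2019) used a similar two-sided condition in domain adaptation. Zhao et al. argue that some detection condition is necessary in general. Their argument involves a region containing positives but no negatives, which cannot occur here because $\eta$ is bounded away from one.

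QZZ carry Tong's scheme over to estimated weights, and theirs is the only earlier proof of (1.2) that I know. It uses a weighted Vapnik–Chervonenkis inequality, Talagrand's inequality for kernel estimates uniformly in $\theta$, and Donsker-class Z-estimation for the shift. It also compares conditional risks over shrinking neighborhoods of $\theta_0$.

Three observations replace all of this.

1. The rule $\hat R$ thresholds $\hat\eta$ exactly, so the Neyman–Pearson argument can be run at $\hat c$ as well as at $c^*$. The two cutoffs never have to be compared (Lemma 3.1).
2. By monotonicity, the $L^1$ error caused by a wrong shift equals the error in the implied prevalence. The estimating equation controls the latter directly (Proposition 7.1).
3. Given $\hat\theta$, every sampling error is controlled by a weighted empirical distribution function on the line (Lemma 3.2).

The tools themselves are classical. Lemma 3.1 combines the argument of Neyman and Pearson (1933) with the usual $L^1$ bound for plug-in rules (Devroye et al., 1996, Theorem 2.2). Lemma 3.2 is standard symmetrization. Bounding kernel estimates through the empirical distribution function goes back to Nadaraya (1965) and Schuster (1969). The weighting on the index and the data split are those of QZZ.

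## 3 Preliminaries

### 3.1 Near-optimality of Threshold Rules

**Lemma 3.1.** *Suppose $\kappa\le\eta\le1-\kappa$ almost surely, with $\kappa>0$. For any measurable $\hat\eta$, every rule $R=R_{c,\gamma}$ satisfies*
$$\kappa\pi\,|\mathrm{TPR}(R)-\mathrm{TPR}^*|\le|\mathrm{FPR}(R)-\alpha|+\mathbb E_{\rm tg}|\hat\eta-\eta|.$$

*Proof.* Put $a=\mathrm{TPR}(R)-\mathrm{TPR}^*$ and $b=\mathrm{FPR}(R)-\alpha$. Since $\eta-t=(1-t)\eta-t(1-\eta)$,
$$\mathbb E_{\rm tg}[(R-R^*)(\eta-t)]=(1-t)\pi a-t(1-\pi)b. \tag{3.1}$$

If $a\ge0$, take $t=c^*$, which lies in $[\kappa,1-\kappa]$ because $0<\alpha<1$. The integrand is nonpositive, so $\kappa\pi a\le|b|$.

If $a<0$, take $t=\min(c,1-\kappa)$ and put $s=\min(\hat\eta,1-\kappa)$. Then $R=1$ where $s>t$ and $R=0$ where $s<t$, so $(R-R^*)(s-t)\ge0$. The left side of (3.1) is therefore at least $-\mathbb E_{\rm tg}|s-\eta|\ge-\mathbb E_{\rm tg}|\hat\eta-\eta|$. As $1-t\ge\kappa$, the claim follows. □

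### 3.2 A Maximal Inequality

**Lemma 3.2.** *Let $(U_i,W_i)$, $i\le m$, be i.i.d. real pairs with $|W_i|\le B$. Write $P$ for their law, $P_m$ for their empirical law, and*
$$Z=\sup_t\big|(P_m-P)\,W\mathbb 1_{\{U>t\}}\big|.$$
*Then $\mathbb EZ\le4B/\sqrt m$. Moreover:*

*(a) $|(P_m-P)\,W(\mathbb 1_{\{U>t\}}+\gamma\mathbb 1_{\{U=t\}})|\le Z$ for all $t$ and all $\gamma\in[0,1]$;*

*(b) $|(P_m-P)\,WH(U)|\le Z\int|H'|$ for all compactly supported $C^1$ functions $H$.*

*Proof.* Replace $P$ by the empirical law of an independent copy, using Jensen's inequality, and insert independent random signs $\sigma_i$. This gives
$$\mathbb EZ\le\frac2m\,\mathbb E\sup_t\Big|\sum_i\sigma_iW_i\mathbb 1_{\{U_i>t\}}\Big|.$$
Condition on the pairs and order them by decreasing $U_i$. Each sum is then a value of the martingale $S_k=\sum_{i\le k}\sigma_iW_i$. Doob's inequality gives $\mathbb E\max_kS_k^2\le4\,\mathbb ES_m^2\le4mB^2$, which proves the first claim.

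For (a), left limits in $t$ give the case $\gamma=1$, and convex combinations give the rest. For (b), write $H(u)=\int H'(t)\mathbb 1_{\{u>t\}}\,dt$ and use Fubini's theorem. □

## 4 Assumptions and Notation

Let $\mathcal V=\{\theta_0^Tx:f_{\rm sr}(x)>0\}$ and $T_0=\{\theta_0^Tx:x\in\operatorname{supp}f_{\rm tg}\}$.

**(C1)** The densities $f_{\rm sr},f_{\rm tg}$ are $C^2$ on $\mathbb R^d$ with compact support, and $\theta_0\ne0$.

**(C2)** On the open set $\mathcal V$, the link $\varphi$ is $C^2$ and monotone, with values in $[\kappa,1-\kappa]$ for some $\kappa>0$.

**(C3)** The compact set $J=T_0+(I\cup\{0\})$ lies in $\mathcal V$.

**(C4)** The kernel $K$ is a $C^1$ probability density on $\mathbb R$ that vanishes outside $[-1,1]$ and has mean zero.

Conditions (C1), (C2) and (C4) weaken (A1)–(A3) and (K1) of QZZ. Condition (C3) is their (A5) at $\theta_0$, with the zero shift included. Their (A4) and (P1)–(P3) are not assumed.

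**Remark** (Overlap). Including the zero shift adds nothing to the hypotheses of QZZ. Their (A4) gives $\mathcal V\subset T_0$, and their (A5) gives $T_0+I\subset\mathcal V$, which together force $I=\{0\}$. Read literally, the pair is in fact too strong, since it makes the open set $\mathcal V$ equal to the compact set $T_0$. We therefore drop (A4). The zero-shift case of (C3) keeps the source index density positive where weights are estimated, as their proof also requires in condition (S2) and Section S6. Conditions (C1)–(C3) do allow nonzero shifts: take a logistic link, a source density positive inside a large ball, and a target supported in a small concentric ball.

### 4.1 Data Split

We use the split [D1]–[D3] of QZZ, conditioning on the sample sizes if they are random.

**[D]** The estimate $\hat\theta$, the source training sample, the target sample and $\mathcal D_c$ are independent. Each sample is i.i.d., and $n_1\asymp n_0\asymp n_c\asymp n$.

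From here on we condition on $\hat\theta$. The symbols $\lesssim$ and $O(\cdot)$ hide deterministic constants that depend only on the model, $I$, $K$ and the constants in [D].

Let $M$ bound $\|x\|$ on both supports and put $\varepsilon=M\|\hat\theta-\theta_0\|$, so that $|V-\theta_0^TX|\le\varepsilon$. Let $Z$ be the sum of the three suprema in Lemma 3.2 for the pairs $(V_i,1)$, $(V_i,Y_i)$ and $(V_j',1)$. All training errors will be measured by
$$\delta=\varepsilon+h_\varphi^2+h_\psi^2+\frac Z{h_\varphi}+\frac Z{h_\psi},\qquad\text{for which}\qquad \mathbb E[\delta\mid\hat\theta]\lesssim\varepsilon+r_n. \tag{4.1}$$
"For small $\delta$" means for $\delta\le\delta_0$, where $\delta_0>0$ is a constant that we decrease finitely many times.

### 4.2 Working on the Fitted Index

Write $A^\rho$ for the closed $\rho$-neighborhood of a set $A$. Fix $\rho\in(0,1]$ with $J^{2\rho}\subset\mathcal V$ and put $T=T_0^\rho$. Both $T$ and $T+I$ lie in $J^\rho$. For small $\delta$ we have $\varepsilon+\max(h_\varphi,h_\psi)\le\rho$, and hence also $Z\le\delta$.

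Assume without loss of generality that $\theta_{0,1}\ne0$. For $\theta$ near $\theta_0$, the source density of $\theta^TX$ is
$$f_\theta(v)=\frac1{|\theta_1|}\int f_{\rm sr}\Big(\frac{v-\theta_{-1}^Tz}{\theta_1},\,z\Big)\,dz, \tag{4.2}$$
and the target density $g_\theta$ is given likewise. By (C1), these densities and their first two $v$-derivatives are bounded and jointly continuous in $(\theta,v)$. Also $f_{\theta_0}>0$ on $\mathcal V$.

Write $f=f_{\hat\theta}$ and $g=g_{\hat\theta}$. For small $\delta$, compactness gives $f\gtrsim1$ on $J^{2\rho}$, while $g$ vanishes off $T$. Thus $w=g/f$, set to zero off $T$, is $C^1$ with $|w|+|w'|\lesssim1$. For every bounded measurable $G$,
$$\mathbb E_{\rm sr}[w(V)G(V)]=\mathbb E_{\rm tg}[G(V)]. \tag{4.3}$$
Since $\varphi'$ is bounded on $J^{2\rho}$, we also have
$$\begin{aligned}\tau(X)&=\varphi(V)+O(\varepsilon)&&\text{for source }X\text{ with }\operatorname{dist}(V,J^\rho)\le\max(h_\varphi,h_\psi),\\ \eta(X)&=\varphi(\Delta_0+V)+O(\varepsilon)&&\text{for target }X.\end{aligned} \tag{4.4}$$
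By (C2) and (C3), $\tau$ and $\eta$ lie in $[\kappa,1-\kappa]$ almost surely in their respective populations. In particular $\pi\in[\kappa,1-\kappa]$.

## 5 Bounds on the True/False Positive Rate

Only two properties of the fitted components are needed. Sections 6 and 7 establish them for small $\delta$.

**(R1)** $|\hat\varphi-\varphi|+|\hat w-w|\lesssim\delta$ on $J^\rho$, and $\hat w=0$ off $T$.

**(R2)** $\mathbb E_{\rm tg}|\hat\eta-\eta|\lesssim\delta$.

**Proposition 5.1.** *Fix all data outside $\mathcal D_c$. If $\delta$ is small and (R1), (R2) hold, then*
$$\mathbb E_{\mathcal D_c}\big[\,|\mathrm{FPR}(\hat R)-\alpha|+|\mathrm{TPR}(\hat R)-\mathrm{TPR}^*|\,\big]\lesssim\delta+n^{-1/2}.$$

*Proof.* We always have $0\le\hat\varphi\le1$, and (R1) gives $1-\hat\varphi\ge\kappa/2$ on $T$. Hence $0\le\hat q\lesssim1$. For source $X$,
$$\hat q(V)\{1-\tau(X)\}=w(V)\{1-\hat\eta(X)\}+O(\delta).$$
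Indeed, for $V\in T$, (R1) and (4.4) give $\{1-\tau(X)\}/\{1-\hat\varphi(V)\}=1+O(\delta)$. For $V\notin T$, both $\hat q$ and $w$ vanish.

Let $p=\mathbb P_{\rm sr}(Y=0)$. Both $\hat\eta$ and $R=R_{c,\gamma}$ are functions of $V$, so (4.3) and (R2) give
$$\begin{aligned}p\,\mathbb E_{\rm sr}[\hat qR\mid Y=0]=\mathbb E_{\rm sr}[\hat q(1-\tau)R]&=\mathbb E_{\rm tg}[(1-\hat\eta)R]+O(\delta)\\&=(1-\pi)\,\mathrm{FPR}(R)+O(\delta).\end{aligned}$$

Apply Lemma 3.2(a) on $\mathcal D_c$ with $U=\hat\eta(X)$ and $W=\hat q(V)$, and call the supremum $Z_c$. Uniformly in $c$ and $\gamma$,
$$\frac p{n_c}\sum_{X\in\mathcal D_c}\hat q(V)R_{c,\gamma}(X)=(1-\pi)\,\mathrm{FPR}(R_{c,\gamma})+O(\delta+Z_c).$$
Take this relation for $\hat R$ and subtract $\alpha$ times the relation for $R_{0,1}\equiv1$. The left side vanishes by (1.1), so $|\mathrm{FPR}(\hat R)-\alpha|\lesssim\delta+Z_c$.

Lemma 3.1 and (R2) give the same bound for the true positive rate. Finally, $\mathbb E_{\mathcal D_c}Z_c\lesssim n^{-1/2}$ by Lemma 3.2. □

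## 6 Uniform Error of the Kernel Estimators

**Lemma 6.1.** *Property (R1) holds for small $\delta$.*

*Proof.* Let $v\in J^\rho$ and $h\in\{h_\varphi,h_\psi\}$. Apply Lemma 3.2(b) with $H=K_h(v-\cdot)$. Each of $\hat f_h(v)$, $\hat g_h(v)$ and $\hat m_h(v)$ is then within $Zh^{-1}\int|K'|\lesssim\delta$ of its mean. Using (4.4) for the third, these means are
$$(K_h*f)(v),\qquad(K_h*g)(v),\qquad(K_h*(\varphi f))(v)+O(\varepsilon).$$

The functions $f$, $g$ and $\varphi f$ have bounded second derivatives on $J^{2\rho}$. By Taylor's formula and (C4), convolution with $K_h$ changes their values at $v$ by $O(h^2)$. Therefore
$$|\hat f_h-f|+|\hat g_h-g|+|\hat m_h-\varphi f|\lesssim\delta\quad\text{on }J^\rho.$$
For small $\delta$ it follows that $\hat f_h\gtrsim1$ on $J^\rho$, and taking ratios gives the bound in (R1).

Each $V_j'$ is within $\varepsilon$ of $T_0$, and $\varepsilon+h_\psi\le\rho$. Hence $\hat g_{h_\psi}$ and $\hat w$ vanish off $T$. □

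## 7 Analysis of the Remaining Estimators

### 7.1 Index Coefficient

Theorem 1.1 holds for any $\hat\theta$. To read off (1.2) for the standard single index estimator, we use the same published result as QZZ, namely Theorem 5.2 of Ichimura (1993). For a binary response, its conditions are as follows.

- With its scale normalized, $\theta_0$ is identified and interior to a compact set $\Theta$. The link is differentiable, nonconstant and bounded away from zero and one.
- On a compact trimming set $A$ with nonempty interior, $f_\theta(\theta^Tx)$ is bounded away from zero, uniformly over $\Theta$.
- The functions $f_\theta(v)$ and $\mathbb E_{\rm sr}[Y\mid\theta^TX=v]$ have Lipschitz third derivatives for $v\in\theta^TA$, uniformly over $\Theta$.
- The kernel satisfies (C4) and has a Lipschitz second derivative. The bandwidth satisfies $nh^8\to0$ and $|\log h|/(nh^4)\to0$.

Under these conditions the semiparametric least squares estimator has $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$. Klein and Spady (1993) give the likelihood counterpart.

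The first and last conditions are among the hypotheses of QZZ. The middle two follow from their (A1)–(A3), for $A\subset\{f_{\rm sr}>0\}$, by applying (4.2) to $f_{\rm sr}$ and $\tau f_{\rm sr}$. Since $r_n\ge n^{-1/3}$, a cube-root rate for $\hat\theta$ would already be enough here.

### 7.2 Baseline Shift

**Proposition 7.1.** *Property (R2) holds for small $\delta$.*

*Proof.* Only indices $V_i\in T$ contribute to $\hat\Psi(\Delta)$, and for these $\Delta+V_i\in J^\rho$ whenever $\Delta\in I$. As $\hat f_{h_\varphi}>0$ on $J^\rho$, the function $\hat\Psi$ is continuous on $I$, so $|\hat\Psi|$ attains its minimum.

Put $H_\Delta(v)=\varphi(\Delta+v)w(v)$, set to zero off $T$. This function is $C^1$, and $\int|H_\Delta'|\lesssim1$ uniformly over $\Delta\in I$. By (R1), then Lemma 3.2(b) and (4.3),
$$\hat\Psi(\Delta)+\pi=\frac1{n_1}\sum_iH_\Delta(V_i)+O(\delta)=\mathbb E_{\rm tg}\,\varphi(\Delta+V)+O(\delta).$$
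By (4.4), $\pi=\mathbb E_{\rm tg}\,\varphi(\Delta_0+V)+O(\delta)$. Thus, uniformly over $I$,
$$\hat\Psi(\Delta)=\mathbb E_{\rm tg}[\varphi(\Delta+V)-\varphi(\Delta_0+V)]+O(\delta). \tag{7.1}$$
In particular $|\hat\Psi(\hat\Delta)|\le|\hat\Psi(\Delta_0)|\lesssim\delta$.

Since $\varphi$ is monotone, the integrand in (7.1) has constant sign. Hence
$$\mathbb E_{\rm tg}\big|\varphi(\hat\Delta+V)-\varphi(\Delta_0+V)\big|=\big|\mathbb E_{\rm tg}[\varphi(\hat\Delta+V)-\varphi(\Delta_0+V)]\big|\lesssim\delta.$$
On the target support, $\hat\eta=\varphi(\hat\Delta+V)+O(\delta)$ by (R1), and $\eta=\varphi(\Delta_0+V)+O(\delta)$ by (4.4). This proves (R2). □

### 7.3 Proof of Theorem 1.1

Let $L=|\mathrm{FPR}(\hat R)-\alpha|+|\mathrm{TPR}(\hat R)-\mathrm{TPR}^*|$. If $\delta\le\delta_0$, Lemma 6.1 and Propositions 7.1 and 5.1 give $\mathbb E_{\mathcal D_c}L\lesssim\delta+n^{-1/2}$. If $\delta>\delta_0$, the same bound holds because $L\le2\le2\delta/\delta_0$.

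Average over the training samples, using (4.1) and $n^{-1/2}\le r_n$. This gives $\mathbb E[L\mid\hat\theta]\lesssim\varepsilon+r_n$. The $O_p$ statement follows from Markov's inequality conditionally on $\hat\theta$. □

## 8 Non-randomized Rules

QZZ randomize at the cutoff in their proofs, but they also state their bounds for the rule $\mathbb 1_{\{\hat\eta>\hat c\}}$. This section covers that version and is not needed for Theorem 1.1.

We use the following case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Let $Y_i$ be independent Bernoulli variables with means in $[\kappa,1-\kappa]$, and suppose at least $k$ of the numbers $a_i$ are nonzero. Then $\mathbb P(\sum_ia_iY_i=0)\le C_\kappa(1+k)^{-1/2}$.

**Proposition 8.1.** *Theorem 1.1 remains true when $\hat R$ is replaced by $R_{\hat c,\gamma}$, for any $\gamma\in[0,1]$.*

*Proof.* As in Section 7.3, only the event $\delta\le\delta_0$ matters. We may therefore fix $\hat\theta$ and bandwidths for which $h_\varphi\le\rho$, $f\gtrsim1$ on $J^{2\rho}$, and $g\lesssim1$.

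Changing $\gamma$ alters either rate by at most $\kappa^{-1}\mathbb P_{\rm tg}(\hat\eta=\hat c)$. The points of a level set of $\hat\varphi$ at which $\hat\varphi'\neq0$ are isolated, hence countable. On $\{\delta\le\delta_0\}$, the probability of a tie is therefore at most a constant times the Lebesgue measure of
$$F=\{u\in J^\rho:\hat f_{h_\varphi}(u)>0,\ \hat\varphi'(u)=0\}.$$

Fix $u\in J^\rho$. Let $k_i=K_{h_\varphi}(u-V_i)$, and let $k_i'$ be its derivative in $u$. When $\sum_jk_j>0$,
$$\hat\varphi'(u)=\frac{\sum_i(k_i'-\lambda k_i)Y_i}{\sum_jk_j},\qquad\lambda=\frac{\sum_jk_j'}{\sum_jk_j}.$$
If $\lambda\ge0$, the coefficient of $Y_i$ is nonzero whenever $k_i'<0$. If $\lambda<0$, it is nonzero whenever $k_i'>0$. So at least $\min(N_+,N_-)$ coefficients are nonzero, where $N_\pm=\#\{i:\pm k_i'>0\}$.

The derivative $K'$ takes each sign on some interval, so $N_\pm$ is binomial with success probability $p_\pm\gtrsim h_\varphi$. Thus
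$$\mathbb E(1+N_\pm)^{-1}\le\{(n_1+1)p_\pm\}^{-1}\lesssim(nh_\varphi)^{-1}.$$
Apply the Kolmogorov–Rogozin inequality given the covariates, and then Jensen's inequality. This yields $\mathbb P(u\in F\mid\hat\theta)\lesssim(nh_\varphi)^{-1/2}\le r_n$. Integrating over $u\in J^\rho$ completes the proof. □
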